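# Decentralized Nonlinear Control with a Symmetric Convex Contractive Set Is at Most Logarithmically Better than Linear Control for Interval Type-2 Takagi-Sugeno Large-Scale Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper bounds what online optimization and fuzzy scheduling can gain over constant gains in decentralized robust control. The plant consists of $N$ discrete-time interval type-2 Takagi-Sugeno subsystems of bounded order, whose footprints of uncertainty have width bounded below. Each controller measures an arbitrary linear function of the state.

Suppose that a bounded static nonlinear feedback robustly maps one origin-symmetric convex body $\Omega$ into $\rho\Omega$. We prove that constant gains using the same measurements achieve the decay rate $O(\log N)\rho$, with a quadratic Lyapunov function and an $H_\infty$ bound certified by a matrix inequality. No continuity of the feedback is needed.

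The order $\log N$ is optimal over general measurement patterns. With two control stations, a nonlinear law can reach the rate $18/\ln N$ while every linear time-invariant controller with the same measurements has rate above $1/3$. When each subsystem measures only its own state, the gap can still grow like $(\log N)^{1/8}$, and its exact order is left open. The upper bound is an existence theorem and does not give an efficient algorithm for the gains.

## 1. Introduction

Interval type-2 (IT2) Takagi-Sugeno (T-S) models describe nonlinear plants whose membership grades are known only between lower and upper bounds [2]. Sarbaz, Zamani, Manthouri and Ibeas [1] proposed a decentralized model predictive control (MPC) scheme for networks of such models. As in [3], the gains are recomputed at every sample from linear matrix inequalities (LMIs). These encode a robust positively invariant (RPI) set and an $H_\infty$-type cost. The concern of [1] is the conflict between online computation and conservatism in large networks.

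Behind this concern lies a basic question. How much better can a decentralized nonlinear controller be than constant decentralized gains with a quadratic certificate, which need no online optimization? We study it for controllers certified by a convex contractive set, the usual certificate in constrained robust control [4].

Nonlinear controllers can be strictly better than linear ones. This is known for decentralized stochastic control [5], for quadratic stabilization [6], for time-varying uncertainty [7], and for compact families of time-invariant plants [8]. These works give no upper bound on the advantage. In the other direction, linear decisions are optimal in certain minimax team problems with a fixed quadratic criterion [9], [10]. Lin and Bitar [11] match moments of nonlinear decentralized policies by affine ones, and thereby obtain lower bounds on a quadratic cost.

Other results measure the conservatism of quadratic tests for a given linear system. Ellipsoids approximate the joint spectral radius within the square root of the dimension [12]. The matrix cube theorem [13] compares a multiplier LMI with quadratic stability. Juditsky, Kotsalis and Nemirovski [14] bound norms of a given matrix within a product of two square-root-logarithmic factors, and a product of the same shape appears below.

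Here the feedback is nonlinear, the contractive set is an arbitrary symmetric convex body, and the gains and the quadratic certificate must be found together under an information constraint. That synthesis problem is not convex. We know of no earlier logarithmic bound for it.

The contributions are as follows:

1. A bounded static feedback with a symmetric convex contractive set can be replaced by constant gains with the same measurements. The loss in rate is $O(\log N)$ when the subsystem order and the footprint ratio of Assumption 1 are fixed.
2. This order is attained with two control stations, against linear time-invariant controllers of any order and with any Lyapunov function.
3. The loss is unbounded even in the architecture of [1], where each subsystem measures its own state.

Section 2 gives the tools and the model. Section 3 states the results. Section 4 constructs the two extremal networks, and Section 5 concludes. The remaining proofs are in the appendices. No result of [1] is used.

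## 2. Preliminaries

### 2.1 Useful definitions and lemmas

The Euclidean norm is $|\cdot|$, and $|x|_P^2=x^TPx$. All Gaussian vectors are centered, and $g$ denotes a standard one.

If $x,x'$ are Gaussian and $\operatorname{Cov}x\preceq\operatorname{Cov}x'$, then $\mathbb E\|x\|^2\le\mathbb E\|x'\|^2$ for every seminorm. Indeed, $x'$ has the law of $x$ plus an independent Gaussian vector, so Jensen's inequality applies.

*Definition 1:* A *symmetric body* is a compact convex set $\Omega=-\Omega\subset\mathbb R^D$ with nonempty interior. The norm with unit ball $\Omega$ is $\|\cdot\|$, and its dual is $\|\cdot\|_*$. For a random vector $x$, put $\ell(x)=(\mathbb E\|x\|^2)^{1/2}$.

*Definition 2:* The *linear part* of a square-integrable function $h=h(g)$ is $\Pi h=\mathbb E[hg^T]\,g$.

*Lemma 1 (Pisier [15, Ch. 2]):* For every symmetric body in $\mathbb R^D$ there is a number $c_\Omega$ such that $\ell(\Pi h)\le c_\Omega\,\ell(h)$ for all $h$. It satisfies $1\le c_\Omega\le c_0\ln(1+D)$, where $c_0$ is universal.

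*Lemma 2 (Krivine; see [16, Thm. 1.f.14]):* Let $\|\cdot\|_L$ be a norm on $\mathbb R^p$ that is nondecreasing in the absolute value of each coordinate. For every matrix $G$ and all vectors $s^1,\dots,s^m$,

$$\Big\|\big(\textstyle\sum_j(Gs^j)^2\big)^{1/2}\Big\|_L\le K_G\,\|G\|_{L\to L}\,\Big\|\big(\textstyle\sum_j(s^j)^2\big)^{1/2}\Big\|_L .$$

Squares and roots are taken coordinatewise, and $K_G<2$ is the real Grothendieck constant.

The next estimate is standard.

*Lemma 3:* Let $\gamma_1,\dots,\gamma_N$ be possibly dependent Gaussian vectors with $\operatorname{Cov}\gamma_i\preceq I$ and $\mathbb E|\gamma_i|^2\le n$. Then

$$\big(\mathbb E\max_i|\gamma_i|^2\big)^{1/2}\le\omega_n:=\sqrt n+\sqrt{2\ln N}.$$

*Proof:* For $0<t<1$, diagonalizing the covariance gives $\ln\mathbb E e^{t|\gamma_i|^2/2}\le tn/(2(1-t))$. By Jensen's inequality,

$$\mathbb E\max_i|\gamma_i|^2\le \frac{2\ln N}{t}+\frac{n}{1-t}.$$

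The infimum over $t$ is $\omega_n^2$. ∎

### 2.2 System description

There are $N$ subsystems, each with at most $n$ states, so the full state has dimension $D\le Nn$. After defuzzification, subsystem $S_i$ is

$$x_i^+=\sum_{l=1}^{r_i}w_i^l\Big(A_i^lx_i+B_i^lu_i+E_i^ld_i+\sum_{j\ne i}g_{ij}^lx_j\Big),\tag{1}$$

$$0\le\underline w_i^l(x)\le w_i^l\le\overline w_i^l(x),\qquad\sum_lw_i^l=1.\tag{2}$$

The set (2) is the *footprint* of $S_i$ at $x$. The grades are unknown. They may take any values allowed by (2), independently across subsystems and samples. The disturbance satisfies $|d|\le\eta$, where $\eta>0$. A product of local disturbance balls, as in [1], contains such a ball.

Choose affine coordinates $\delta_i\in\mathbb R^{\nu_i}$ for the possible grades of $S_i$, and put $\xi=(x,u,d)$. Then (1) takes the form

$$x_i^+=(F\xi)_i+\sum_{s=1}^{\nu_i}\delta_{is}Z_{is}\xi,\qquad\delta_i\in\Delta_i(x),\tag{3}$$

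with constant matrices $F$ and $Z_{is}$. A subsystem with one rule has $\nu_i=0$.

*Assumption 1:* For some $\kappa\ge1$, every $\Delta_i(x)$ lies in $\{|\delta_i|\le\kappa\}$. For $x$ in the set $\Omega$ under consideration, $\Delta_i(x)$ contains a Euclidean ball of radius one, whose center may depend on $x$.

*Remark 1:* The assumption says that the type-2 uncertainty does not collapse on $\Omega$. With two rules, suppose that the admissible interval for $w_i^1$ has length at least $h$ on $\Omega$. Writing $w_i^1=(1+h\delta_i)/2$ gives $\kappa=1/h$. The membership functions in the first example of [1] satisfy this on every bounded set. For constant two-rule footprints of positive width, one can take $\kappa=1$.

Controller $i$ measures $y_i=C_ix$ and applies

$$u_i=\varphi_i(C_ix),\tag{4}$$

where $\varphi_i$ is Borel measurable. We abbreviate (4) as $u=\varphi(x)$. The matrices $C_i$ form the *pattern*, as in the classical decentralized model [17]. The *own-state pattern* is $C_ix=x_i$. A constant gain $K$ *respects the pattern* if $(Kx)_i=K_iC_ix$ for some matrices $K_i$.

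### 2.3 Model predictive control and contractive sets

For $Q,R\succ0$, the stage cost is

$$\psi(\xi)=|x|_Q^2+|u|_R^2-\tau|d|^2.\tag{5}$$

An MPC scheme whose local optimization depends only on the current local measurement defines a law (4), once a Borel choice of minimizer is made. The class (4) also contains fuzzy controllers with any type reduction, as well as saturated and quantized controllers.

*Definition 3:* A symmetric body $\Omega$ is *$\rho$-contractive* under (4) if $x^+\in\rho\Omega$ for all $x\in\Omega$, all admissible grades and all $|d|\le\eta$. Its *peak cost* is

$$\beta=\sup_{x\in\Omega}\big(|x|_Q^2+|\varphi(x)|_R^2\big)^{1/2}.$$

Only one set is involved. Nothing is assumed about its smaller multiples or about states outside it. Any $\rho>0$ is allowed, and $\rho=1$ is the RPI property.

## 3. Main results

| notation | definition | notation | definition |
|---|---|---|---|
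| $N$ | number of subsystems | $\rho$ | contraction under the nonlinear law |
| $n$ | largest subsystem order | $\lambda$ | certified rate of the linear law |
| $\kappa$ | footprint ratio | $\beta$ | peak cost |
| $\omega_n$ | $\sqrt n+\sqrt{2\ln N}$ | $\eta$ | disturbance radius |

Table 1. Notation

### 3.1 From a contractive set to constant gains

The certificate for a gain $K$ consists of matrices $P\succ0$ and $M_i\succ0$ such that

$$|F\xi+q|_P^2+\sum_{i=1}^N\Big(\kappa^2\sum_s|Z_{is}\xi|_{M_i}^2-|q_i|_{M_i}^2\Big)<\lambda^2\big(|x|_P^2-\psi(\xi)\big)\tag{6}$$

for all $(x,q,d)\ne0$, where $\xi=(x,Kx,d)$ and $q\in\mathbb R^D$. For fixed $K$ and $\lambda$ this is a single LMI. It does not enumerate the $\prod_ir_i$ combinations of rules.

*Theorem 1:* Consider (1) with any pattern. Suppose that a symmetric body $\Omega$ is $\rho$-contractive under a law (4), that $\beta<\infty$, and that Assumption 1 holds. Put

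$$L=10\kappa\big(c_0\ln(1+Nn)+\omega_1\omega_n\big),\qquad\tau=81\beta^2/\eta^2.\tag{7}$$

Then for every $\lambda>L\rho$ there is a constant gain $K$ that respects the pattern and for which (6) is feasible. For fixed $n$ and $\kappa$, $L=O(\log N)$.

**Proof.** See **Appendix A**.

*Remark 2:* The factor $L$ does not depend on the pattern, the strength of the interconnections, the complexity of $\Omega$, or the regularity of $\varphi$. Controllers with finitely many memory states are covered by appending those states as scalar subsystems $\zeta^+=u_\zeta$. In that case $N$ counts them too, and $\Omega$ lies in the joint state space.

*Remark 3:* Averaging the derivative of $\varphi$ against a density gives a gain that respects the pattern. This is a form of statistical linearization, and [11] uses a related projection. The gain is good only for states whose covariance matches the density. Infeasibility of (6), on the other hand, produces a bad covariance for each gain. The proof uses a fixed point to make the two covariances equal.

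### 3.2 Robust invariance and input-to-state stability

*Corollary 1:* In Theorem 1, suppose that $L\rho<\lambda<1$, and put $V(x)=|x|_P^2$. Under $u=Kx$ the following hold for all admissible grades.

1. The closed loop is globally input-to-state stable, with $V(x^+)\le\lambda^2V(x)+\lambda^2\tau|d|^2$.
2. $V(x^+)-V(x)\le-\psi(\xi)$. Hence the $\ell_2$ gain from $d$ to $(Q^{1/2}x,R^{1/2}u)$ is at most $9\beta/\eta$.
3. The ellipsoid $\{V\le81\lambda^2\beta^2/(1-\lambda^2)\}$ is RPI for $|d|\le\eta$. If $\lambda\le1/10$, then $|x|_Q^2+|u|_R^2\le\beta^2$ on it.

*Proof:* Take $q_i=\sum_s\delta_{is}Z_{is}\xi$ in (6). Each term of the sum over $i$ is nonnegative by the Cauchy–Schwarz inequality. Therefore

$$0\le V(x^+)\le\lambda^2\big(V(x)-\psi(\xi)\big).$$

This gives statements 1 and 2, and the invariance in statement 3. With $d=0$ it also gives $|x|_Q^2+|u|_R^2\le V(x)$, which proves the last claim. ∎

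Statements 1–3 are network-level versions of the stability, terminal-cost and RPI conditions that [1] imposes online. Separate hard bounds on the individual inputs are not claimed to be preserved.

### 3.3 Optimality of the logarithm

In this subsection there is no disturbance, and each $\Delta_i(x)$ is the unit ball, so $\kappa=1$. For a plant and a pattern, define:

- $\rho_{\rm nl}$, the infimum of $\rho$ over bounded laws (4) and their $\rho$-contractive symmetric bodies;
- $\rho_{\rm LMI}$, the infimum of $\lambda$ for which (6) is feasible with a gain that respects the pattern;
- $\rho_{\rm lin}$, the infimum of the worst-case exponential rate of the closed loop, that is, its joint spectral radius, over finite-dimensional linear time-invariant controllers from $y_i$ to $u_i$.

Theorem 1 gives

$$\rho_{\rm lin}\le\rho_{\rm LMI}\le L\,\rho_{\rm nl}.\tag{8}$$

*Theorem 2:* For every sufficiently large $N$ there are a plant (1) and a pattern with only two distinct measurement vectors such that

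$$\rho_{\rm nl}\le18/\ln N,\qquad\rho_{\rm lin}\ge1/(1+K_G)>1/3 .$$

Each subsystem has at most two states and two rules, and the interconnections do not depend on the rules. The nonlinear law satisfies $\|x^+\|\le(18/\ln N)\|x\|$ for all $x$.

*Theorem 3:* For every sufficiently large $N$ there is a plant of the same kind such that, with the own-state pattern,

$$\rho_{\rm nl}\le4(\ln N)^{-1/8},\qquad\rho_{\rm lin}\ge1/(1+K_G).$$

The second bound holds even for centralized linear controllers.

**Proof of Theorems 2 and 3.** See Section 4 and **Appendix B**.

By (8) and Theorem 2, for each fixed $n\ge2$ the worst values of $\rho_{\rm lin}/\rho_{\rm nl}$ and $\rho_{\rm LMI}/\rho_{\rm nl}$ over these plants and all patterns are both $\Theta(\log N)$.

*Remark 4:* Multiplying all plant matrices by three multiplies $\rho_{\rm nl}$ and $\rho_{\rm lin}$ by three. Theorem 2 then gives networks that no linear time-invariant controller with the given pattern stabilizes, although a static nonlinear law contracts them at the rate $54/\ln N$. So the logarithm cannot be removed by better Lyapunov functions or by dynamic linear compensation.

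## 4. Examples

Both examples are analytic and have dense interconnections. Their constants are not optimized. Each uncertain subsystem has two rules with grades $(1\pm\delta)/2$, where $\delta\in[-1,1]$. For an array $s=(s_{ab})$, write $|s|_{\infty,1}=\max_a\sum_b|s_{ab}|$. Isolated subsystems $x_i^+=0$ are added to reach exactly $N$ subsystems.

*Example 1 (two stations):* Let $m=\lfloor\log_9(N/2)\rfloor$. Take a maximal $1$-separated set $\theta_1,\dots,\theta_J$ of unit vectors in $\mathbb R^m$. A volume comparison gives $J\le3^m$. Let $\Theta$ have rows $\theta_a^T$. Every unit vector is within distance one of some $\theta_a$, so

$$|\Theta h|_\infty\ge|h|/2\qquad(h\in\mathbb R^m).\tag{9}$$

By duality, every $h\in\mathbb R^m$ can be written as

$$h=\sum_b\pi_b\theta_b\quad\text{with}\quad\sum_b|\pi_b|\le2|h|.\tag{10}$$

These are the classical representations of Euclidean space as a subspace of $\ell_\infty$ and as a quotient of $\ell_1$.

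For $a,b\in\{1,\dots,J\}$ there is a subsystem with state $(s_{ab},v_{ab})$. For each $a$ there is a vector $e_a\in\mathbb R^m$, counted as $m$ scalar subsystems. Put $\bar s_a=\sum_bs_{ab}$, and let $\Theta^\dagger$ be the pseudoinverse. The dynamics are

$$s_{ab}^+=\delta_{ab}u_{ab},\qquad v_{ab}^+=u_{ab},\qquad e_a^+=e_a+\sum_b\theta_bv_{ab}-\frac1m\Theta^\dagger\bar s+u_a^e.\tag{11}$$

This uses $J^2+Jm\le N$ subsystems. The inputs $u_a^e$ measure only $r=(I-\Theta\Theta^\dagger)\bar s$. The inputs $u_{ab}$ measure the whole state.

The first station finds a vector $s^0$ of least maximum norm satisfying $(I-\Theta\Theta^\dagger)s^0=r$. It applies $u_a^e=\Theta^\dagger s^0/m$. Then $\bar s-s^0=\Theta h$ for some $h$, and (9) gives

$$|h|\le2|\bar s-s^0|_\infty\le4|s|_{\infty,1}.$$

With $\mu_a=e_a+\sum_b\theta_bv_{ab}$, we obtain $e_a^+=\mu_a-h/m$.

The second station can compute $e_a^+$. It chooses inputs of least $\ell_1$ norm such that $\sum_b\theta_bu_{ab}=-e_a^+$. By (10),

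$$\mu_a^+=0,\qquad\sum_b|u_{ab}|\le2|\mu_a|+\frac8m|s|_{\infty,1}.$$

Both stations break ties by least Euclidean norm, so their laws are semialgebraic and hence Borel. Define the norm

$$\|x\|=\max\{|s|_{\infty,1},|v|_{\infty,1}\}+\frac m4\max_a|\mu_a|.$$

The preceding bounds give $\|x^+\|\le(8/m)\|x\|$. Since $8\ln9<18$, the nonlinear part of Theorem 2 follows.

*Example 2 (own-state feedback):* Let $m=\lfloor\log_4(N/3)\rfloor$. The indices are now $a\in\{1,\dots,m\}$ and $b,c\in\{-1,1\}^m$. For $z\in\mathbb R^m$ put

$$\pi_b(z)=2^{-m-1}\Big(\prod_a(1+b_az_a)-\prod_a(1-b_az_a)\Big).$$

For $|z|_\infty\le1$, this is half the difference of two probability distributions on the signs, with means $z$ and $-z$. Hence

$$\sum_b|\pi_b(z)|\le1,\qquad\sum_b\pi_b(z)\,b=z.\tag{12}$$

Apply the polarization identity

$$\prod_at_a=\frac1{2^mm!}\sum_{\epsilon\in\{-1,1\}^m}\Big(\prod_a\epsilon_a\Big)\Big(\sum_a\epsilon_at_a\Big)^m$$

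with $t_a=1\pm b_az_a$. It gives $\pi_b(z)=\sum_c\varphi_{bc}(c^Tz)$, where each $\varphi_{bc}$ is an odd polynomial in one variable.

The plant has two-state subsystems $(y_{bc},v_{bc})$ and $(t_{ab},s_{ab})$, and scalar subsystems $e_a$ and $z_a$. Their number is $4^m+m2^m+2m\le N$. Put

$$p_b=\sum_cv_{bc},\qquad\bar s_a=\sum_bs_{ab},\qquad\mu=e+\sum_bp_bb+z.$$

The dynamics are

$$\begin{aligned}
z^+&=-\mu+\bar s/\sqrt m,& y_{bc}^+&=c^T(-\mu+\bar s/\sqrt m),& v_{bc}^+&=u_{bc},\\
t_{ab}^+&=p_b,& s_{ab}^+&=\delta_{ab}t_{ab},& e^+&=e+\textstyle\sum_bp_bb-\bar s/\sqrt m .
\end{aligned}\tag{13}$$

They imply $\mu^+=\sum_bp_b^+b-z$. Use the own-state law $u_{bc}=\varphi_{bc}(y_{bc})$.

Let $\vartheta=m^{-1/8}$, and let $B>0$ bound all $|\varphi_{bc}|$ on $[-m,m]$. Define $\Omega_\varepsilon$ by

$$|z|_\infty\le1,\quad|p|_1\le\vartheta^{-1},\quad|t|_{\infty,1}\le\vartheta^{-2},\quad|s|_{\infty,1}\le\vartheta^{-3},$$

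$$|\mu|_\infty\le\vartheta,\quad|v|_\infty\le B/\vartheta,\quad|y_{bc}-c^Tz|\le\varepsilon.$$

For $\varepsilon>0$ this is a symmetric body. On $\Omega_0$ we have $p^+=\pi(z)$, so (12) and (13) give

$$|z^+|_\infty\le2\vartheta,\quad|p^+|_1\le1,\quad|t^+|_{\infty,1}\le\vartheta^{-1},\quad|s^+|_{\infty,1}\le\vartheta^{-2},\quad\mu^+=0,\quad|v^+|_\infty\le B.$$

Thus the first six bounds contract by the factor $2\vartheta$. By uniform continuity, they contract by $3\vartheta$ on $\Omega_\varepsilon$ when $\varepsilon$ is small. The identity $y_{bc}^+=c^Tz^+$ holds at every state. Therefore $\Omega_\varepsilon$ is $3m^{-1/8}$-contractive, which proves the nonlinear part of Theorem 3.

*Remark 5:* Example 2 has a contractive set in the sense of Definition 3. Convergence to the origin is claimed only for Example 1.

## 5. Conclusion

For IT2 T-S networks with bounded subsystem order and bounded footprint ratio, a static decentralized law with a symmetric convex contractive set improves on the decay rate of constant gains by at most $O(\log N)$. The constant gains use the same measurements and carry a quadratic $H_\infty$ certificate. The order is exact over general patterns.

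For the own-state pattern, the worst gap lies between the orders $(\log N)^{1/8}$ and $\log N$. Nonconvex or asymmetric contractive sets are not covered. Computing the gains remains a bilinear matrix inequality problem.

**Appendix A.**

For an array $z=(z_{is})$, where $z_{is}$ has the dimension of $x_i$, define

$$[z]=\max_{|\delta_i|\le1}\Big\|\Big(\sum_s\delta_{is}z_{is}\Big)_{i}\Big\|=\max_{\|f\|_*\le1}\sum_i\Big(\sum_s(f_i^Tz_{is})^2\Big)^{1/2}.$$

For a random array, define the seminorm

$$S(z)=\max_{\|f\|_*\le1}\sum_i\Big(\sum_s\mathbb E(f_i^Tz_{is})^2\Big)^{1/2}.$$

*Lemma 4:* (a) For square-integrable $z=z(g)$, we have $S(\Pi z)\le\omega_1\big(\mathbb E\,[z]^2\big)^{1/2}$.

(b) If $q$ and $z$ are Gaussian and $\operatorname{Cov}q_i\preceq\kappa^2\sum_s\operatorname{Cov}z_{is}$ for each $i$, then $\ell(q)\le\kappa\,\omega_nS(z)$.

*Proof:* (a) Fix $f$ with $\|f\|_*\le1$. Put

$$\sigma_i^2=\sum_s\mathbb E(f_i^T\Pi z_{is})^2,\qquad\gamma_{is}=f_i^T\Pi z_{is}/\sigma_i,$$

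with $\gamma_i=0$ if $\sigma_i=0$. Each $\gamma_i$ is Gaussian with $\mathbb E|\gamma_i|^2\le1$. Since $\Pi$ is an orthogonal projection on scalar functions,

$$\sum_i\sigma_i=\mathbb E\sum_{i,s}\gamma_{is}f_i^Tz_{is}\le\mathbb E\big(\max_i|\gamma_i|\cdot[z]\big).$$

Apply the Cauchy–Schwarz inequality and Lemma 3.

(b) Put $\Gamma_i=\sum_s\operatorname{Cov}z_{is}$. We can write $q_i=\kappa\Gamma_i^{1/2}\gamma_i$, where $\gamma_i$ is Gaussian of dimension at most $n$ and $\operatorname{Cov}\gamma_i\preceq I$. Then

$$\|q\|\le\kappa\max_i|\gamma_i|\;\max_{\|f\|_*\le1}\sum_i|\Gamma_i^{1/2}f_i|=\kappa\max_i|\gamma_i|\;S(z).$$

Apply Lemma 3. ∎

Let $\mathcal D=\{\Sigma\succeq0:\operatorname{tr}\Sigma=1\}$, a compact convex set of $D\times D$ matrices.

*Lemma 5:* To each $\Sigma\in\mathcal D$ and each bounded Borel vector function $f$ on $\Omega$, one can assign a matrix $\mathcal J_\Sigma f$ with the following properties.

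(a) The assignment acts row by row, is linear in $f$, and is continuous in $\Sigma$. If $f(x)=Mx$, then $\mathcal J_\Sigma f=M$.

(b) If $f(x)$ depends only on $Cx$, then $\mathcal J_\Sigma f=K'C$ for some matrix $K'$.

(c) Let $x$ be Gaussian with covariance $\Sigma$, and put $a=\ell(x)$ and $\hat f=(\mathcal J_\Sigma f)x$. For $f$ with values in a Euclidean space, in $\mathbb R^D$, or in the space of arrays, respectively,

$$(\mathbb E|\hat f|^2)^{1/2}\le9a\sup_\Omega|f|,\qquad\ell(\hat f)\le9c_\Omega a\sup_\Omega\|f\|,\qquad S(\hat f)\le9\omega_1a\sup_\Omega[f].$$

*Proof:* The function $a(\Sigma)=\ell(\Sigma^{1/2}g)$ is continuous, and it is positive on $\mathcal D$. By compactness there is $\varepsilon>0$ such that $a(\Sigma+\varepsilon I)\le\frac32a(\Sigma)$ on $\mathcal D$. Put

$$T=\frac{(\Sigma+\varepsilon I)^{1/2}}{2a(\Sigma+\varepsilon I)}.$$

With $a=a(\Sigma)$, this gives

$$\ell(Tg)=\tfrac12,\qquad\Sigma\preceq(3a)^2TT^T.\tag{A.1}$$

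Let $\chi(x)=\max\{1-\|x\|,0\}$ and $m_0=\mathbb E\chi(Tg)$. By (A.1), $m_0\ge1/2$. Let $p$ be the density of $Tg$ multiplied by $\chi/m_0$. It is a Lipschitz probability density supported in $\Omega$. Extend $f$ by zero and define

$$\mathcal J_\Sigma f=-\int f(x)\nabla p(x)^T\,dx .$$

Part (a) follows from dominated convergence and integration by parts.

For (b), let $h\in\ker C$. On any line parallel to $h$, the function $f$ is constant within $\Omega$, and $h^T\nabla p$ integrates to zero. Fubini's theorem gives $(\mathcal J_\Sigma f)h=0$. So the matrix factors through $C$.

For (c), put $\zeta(g)=T^T\nabla\chi(Tg)$. Almost everywhere $\|\nabla\chi\|_*\le1$. Moreover, $\|y\|_*\le1$ implies $|T^Ty|^2=\mathbb E(y^TTg)^2\le1/4$. Hence $|\zeta|\le1/2$. Differentiating $p$ gives

$$(\mathcal J_\Sigma f)Tg=\frac1{m_0}\Pi\big(\chi(Tg)f(Tg)\big)-\frac1{m_0}\mathbb E'\big(f(Tg')\,\zeta(g')^Tg\big),\tag{A.2}$$

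where $\mathbb E'$ averages over an independent copy $g'$ of $g$.

Let $\mathcal N$ be one of the three seminorms on the left sides in (c), and let $B$ be the corresponding supremum of $f$. Let $c$ be $1$, $c_\Omega$ or $\omega_1$, respectively. The first term of (A.2) has $\mathcal N$-value at most $2cB$, by orthogonality, Lemma 1 or Lemma 4(a).

For fixed $g'$, the random vector $f(Tg')\zeta(g')^Tg$ has $\mathcal N$-value at most $B|\zeta(g')|\le B/2$. By convexity, the second term of (A.2) contributes at most $B$. The total is at most $3cB$.

On Gaussian vectors, $\mathcal N$ is nondecreasing in the covariance. Therefore (A.1) gives $\mathcal N(\hat f)\le3a\cdot3cB$. ∎

*Proof of Theorem 1:*

**Step 1: Bounds on $\Omega$.** Let $\xi=(x,\varphi(x),d)$ with $x\in\Omega$ and $|d|\le\eta$. Write $Z\xi=(Z_{is}\xi)$. By Assumption 1, $\Delta_i(x)$ contains a unit ball whose center $\delta_i^0$ satisfies $|\delta_i^0|\le\kappa-1$.

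The successors for $\delta^0+\delta$ and $\delta^0-\delta$ both lie in $\rho\Omega$ whenever $|\delta_i|\le1$ for all $i$. Taking half their difference gives $[Z\xi]\le\rho$. The successor for $\delta^0$ then gives

$$\|F\xi\|\le\rho+(\kappa-1)\rho=\kappa\rho.$$

Setting $d=0$ yields

$$\|F(x,\varphi(x),0)\|\le\kappa\rho,\qquad[Z(x,\varphi(x),0)]\le\rho\qquad(x\in\Omega).\tag{A.3}$$

Taking half the difference for $\pm d$, and rescaling, yields for all $d$

$$\|F(0,0,d)\|\le\kappa\rho|d|/\eta,\qquad[Z(0,0,d)]\le\rho|d|/\eta.\tag{A.4}$$

**Step 2: Infeasibility produces a covariance.** Suppose that (6) is infeasible for every gain that respects the pattern, and fix one such gain $K$. Let $\Phi(P,M)$ be the symmetric matrix of the left side of (6) minus its right side, as a quadratic form in $(x,q,d)$.

The convex set $\{\Phi(P,M):P\succeq0,\ M_i\succeq0\}$ contains no negative definite matrix, since otherwise a small perturbation would solve (6). By separation, there is a nonzero $W\succeq0$ with $\operatorname{tr}(W\Phi)\ge0$ on this set.

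Let $(x,q,d)$ be Gaussian with covariance $W$, and put $\xi=(x,Kx,d)$. Scaling $P$, scaling each $M_i$, and taking $P=0$, $M=0$ give, in turn,

$$\operatorname{Cov}(F\xi+q)\succeq\lambda^2\operatorname{Cov}x,\tag{A.5}$$

$$\operatorname{Cov}q_i\preceq\kappa^2\sum_s\operatorname{Cov}(Z_{is}\xi),\tag{A.6}$$

$$\tau\,\mathbb E|d|^2\le\mathbb E\big(|x|_Q^2+|Kx|_R^2\big).\tag{A.7}$$

If $x=0$, then (A.7) gives $d=0$ and (A.6) gives $q=0$, contrary to $W\ne0$. We may therefore normalize $W$ so that $\operatorname{Cov}x\in\mathcal D$.

**Step 3: A fixed point.** Put $K(\Sigma)=\mathcal J_\Sigma\varphi$. This is defined because $\beta<\infty$. By Lemma 5, it is continuous in $\Sigma$ and respects the pattern.

Let $\mathcal G(\Sigma)\subset\mathcal D$ be the set of $x$-blocks of all normalized covariances $W$ satisfying (A.5)–(A.7) with $K=K(\Sigma)$. This set is nonempty by Step 2. It is convex because the conditions are linear matrix inequalities in $W$.

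The gains $K(\Sigma)$ are bounded on $\mathcal D$. So (A.7) and then (A.6) bound all these covariances $W$ uniformly. Passing to convergent subsequences shows that $\mathcal G$ has a closed graph.

By Kakutani's theorem [18], a set-valued self-map of a compact convex set with a closed graph and nonempty convex values has a fixed point. Hence $\Sigma\in\mathcal G(\Sigma)$ for some $\Sigma$.

**Step 4: The contradiction.** At the fixed point, (A.5)–(A.7) hold with $\operatorname{Cov}x=\Sigma$ and $K=\mathcal J_\Sigma\varphi$. Put $a=\ell(x)>0$. By Lemma 5(a), if $f(x)=M(x,\varphi(x))$ for a matrix $M$, then $\hat f=M(x,Kx)$.

Apply Lemma 5(c) to $f(x)=(Q^{1/2}x,R^{1/2}\varphi(x))$. With (A.7) and the value of $\tau$ in (7), this gives

$$(\mathbb E|d|^2)^{1/2}\le9\beta a/\sqrt\tau=\eta a.$$

Split $\xi=(x,Kx,0)+(0,0,d)$. For the first part use Lemma 5(c) and (A.3). For the second part use (A.4), together with Lemma 4(a) applied to the Gaussian array $Z(0,0,d)$, which equals its own linear part. We obtain

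$$\ell(F\xi)\le(9c_\Omega+1)\kappa\rho a\le10\kappa c_\Omega\rho a,\qquad S(Z\xi)\le10\,\omega_1\rho a.$$

By (A.6) and Lemma 4(b), $\ell(q)\le10\kappa\,\omega_1\omega_n\rho a$. Finally, (A.5) gives

$$\lambda a\le\ell(F\xi+q)\le10\kappa(c_\Omega+\omega_1\omega_n)\rho a\le L\rho a .$$

This contradicts $\lambda>L\rho$. ∎

**Appendix B.**

It remains to prove the bounds on $\rho_{\rm lin}$. In both examples the only uncertain equations are $s_{ab}^+=\delta_{ab}t_{ab}$, where $t_{ab}:=u_{ab}$ in Example 1. With a linear time-invariant controller, the joint plant and controller state $X$ satisfies

$$X^+=\mathcal AX+H\operatorname{diag}(\delta)\,\mathcal ZX,\qquad t=\mathcal ZX,$$

where $H$ embeds the coordinates $s$. We may assume that the worst-case rate is below one, so that $\mathcal A$ is Schur stable.

The vector $X=(I-\mathcal A)^{-1}Hs$ is the equilibrium of all the other equations when $s$ is held constant. At this equilibrium, $t=Gs$ with $G=\mathcal Z(I-\mathcal A)^{-1}H$.

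Let $\mathcal S$ be the set of nonnegative arrays $\alpha$ with $\sum_b\alpha_{ab}=1$ for every $a$. Given unit vectors $\theta_a$, define

$$s_{ab}=\alpha_{ab}\,\theta_a^Tg,\qquad\sigma_{ab}(\alpha)=\big(\mathbb E(Gs)_{ab}^2\big)^{1/2}.\tag{B.1}$$

*Lemma 6:* If $\sum_b\sigma_{ab}(\alpha)\ge1$ for all $a$ and all $\alpha\in\mathcal S$, then the worst-case rate is at least $1/(1+K_G)$.

*Proof:* Take $\rho$ strictly between the worst-case rate and one. Define $\|X\|$ as the supremum of $\rho^{-k}|X(k)|$ over all $k\ge0$ and all trajectories from $X$. In this norm every closed-loop matrix has norm at most $\rho$. Averaging over $\pm\delta$ gives

$$\|\mathcal A\|\le\rho,\qquad\|H\operatorname{diag}(\delta)\mathcal Z\|\le\rho.$$

The norm $\|s\|_L=\max_{|\delta|_\infty\le1}\|H\operatorname{diag}(\delta)s\|$ satisfies the hypothesis of Lemma 2. We have $\|Hs\|\le\|s\|_L$ and $\|\mathcal ZX\|_L\le\rho\|X\|$. Therefore $\|G\|_{L\to L}\le\rho/(1-\rho)$.

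The map

$$\alpha\mapsto\Big(\sigma_{ab}(\alpha)\Big/\sum_{b'}\sigma_{ab'}(\alpha)\Big)_{a,b}$$

is a continuous self-map of $\mathcal S$. By Brouwer's theorem it has a fixed point, and there $\alpha\le\sigma(\alpha)$ entrywise.

Write the array (B.1) as $s=\sum_js^jg_j$. The two square functions in Lemma 2 are then $\sigma(\alpha)$ and $\alpha$. Hence

$$\|\alpha\|_L\le\|\sigma(\alpha)\|_L\le K_G\frac\rho{1-\rho}\|\alpha\|_L .$$

Since $\alpha\ne0$, we get $\rho\ge1/(1+K_G)$. Let $\rho$ decrease to the worst-case rate. ∎

*Proof of Theorem 2:* Use the vectors $\theta_a$ of Example 1 in (B.1). Then $\bar s=\Theta g$, so $r=0$.

When $\delta=0$, the coordinates $s$ and the controller states of the first station evolve autonomously. Since $\mathcal A$ is Schur stable, those controllers are themselves stable. Their equilibrium output for $r=0$ is therefore $u_a^e=0$.

At equilibrium, (11) gives $\sum_b\theta_bu_{ab}=g/m$ for every $a$. Taking the inner product with $g$, and then expectations,

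$$1=\sum_b\mathbb E\big((\theta_b^Tg)\,u_{ab}\big)\le\sum_b\sigma_{ab}(\alpha).$$

Lemma 6 gives the bound on $\rho_{\rm lin}$. The nonlinear bound was proved in Example 1. ∎

*Proof of Theorem 3:* Take $\theta_a$ in (B.1) to be the $a$-th coordinate vector, so that $\bar s=g$. Whatever the linear controller measures, the equilibrium of (13) satisfies $t_{ab}=p_b$ and $\sum_bp_bb=g/\sqrt m$. Since $|b|=\sqrt m$,

$$\sqrt m=\sum_b\mathbb E\big(p_b\,b^Tg\big)\le\sqrt m\sum_b\sigma_{ab}(\alpha)$$

for every $a$. Lemma 6 gives the bound on $\rho_{\rm lin}$. The nonlinear bound was proved in Example 2. ∎
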